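\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Rrem}{R_{\mathrm{rem}}}
\newcommand{\Ph}{\hat\Psi_n}
\newcommand{\Tb}{\Theta_\circ}
\newcommand{\calM}{\mathcal M}
\newcommand{\calC}{\mathcal C}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Unavoidable Remainder Variance of Infinite Hoeffding Order\\
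in a Gaussian Sequence Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Wu (2026) study estimators whose centered second-order remainder has
variance $c_R/n$ with $c_R>0$, a term that the sandwich omits. We show that a
fixed model can force this regime. The target is a quadratic functional of a
Gaussian mean sequence in a weighted $\ell_p$ space, $1<p<2$, at critical
smoothness. For every $c>0$ we construct a regular, centered, asymptotically
normal estimator with $c_R=c$ at every parameter value. Yet any estimator is
asymptotically linear on at most a meagre set of parameters, and any interval
as short as the efficient Wald interval is valid on at most a meagre set. If
an estimator has mean squared error $O(n^{-1})$ at each parameter, then on an
open dense set its remainder has infinite Hoeffding order. If it is also
symmetric, the jackknife and each of its finite-order corrections have a bias
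of order at least $n^{-1}$ there. The scaled variance above order $k$ can
decay as fast as $k^{-Ck}$ for some $C>0$, but not for every $C$. On a
submodel with minimax nuisance rate exactly $n^{-1/4}$, the results on
linearity and intervals continue to hold, and estimators that are also
centered have infinite order outside a meagre set.
\end{abstract}

\section{Introduction}

Wald inference for a smooth functional starts from the expansion
\begin{equation}
 \Ph-\Psi=\bar D_n+\Rrem,\qquad \bar D_n=\frac1n\sum_{i=1}^nD^*(O_i),
 \label{eq:vm}
\end{equation}
with efficient influence function $D^*$ of variance $\sigma^2$.
\citet{liwu} examine the \emph{near-boundary regime}, in which the mean of
$\Rrem$ is negligible but $n\Var(\Rrem)\to c_R>0$. They associate it with
nuisance errors of order $n^{-1/4}$, the product-rate boundary. When the cross
term vanishes, they show that the sandwich is too small by $c_R/n$, and they
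give conditions under which resampling recovers the difference. Their example
with $c_R>0$ and a vanishing cross term is a triangular Gaussian model with
non-vanishing nuisance error. Its remainder is quadratic, and the jackknife
counts that remainder twice.

Two improvements suggest themselves. One could replace the estimator by one
with $c_R=0$, so that the sandwich applies. Failing that, one could arrange
for the remainder to be asymptotically a $U$-statistic of low order and
correct the jackknife for that order. This paper gives a fixed model in which
the near-boundary regime is attainable and neither improvement is possible.
The model is an infinite-dimensional relative of their Gaussian example.

Section~\ref{sec:upper} shows that every positive value of $c_R$ is attained,
with a central limit theorem and an analytic variance correction.
Section~\ref{sec:sand} shows that zero is not: no estimator is asymptotically
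linear throughout the model, and no interval of sandwich length is valid
throughout it. Section~\ref{sec:jk} shows that an estimator with pointwise
risk $O(n^{-1})$ has Hoeffding components of arbitrarily high order on an
open dense set, although the functional is exactly quadratic. It also
determines the fastest possible decay of those components, up to a constant
in the exponent. None of the lower bounds assumes regularity or any
uniformity in the parameter. Except for the decay rate, each has a version on
a submodel at the product-rate boundary.

The closest earlier work is \citet{cailow05}, who found the minimax rates for
quadratic functionals over balls in the same spaces. The rate is parametric
from the critical smoothness upward, efficiency is attainable above it, and
quadratic estimators can be rate-suboptimal when $p<2$. Those results and the
adaptation bounds of \citet{efrolow} and \citet{cailow06} concern worst-case
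risk; here the question is which expansions an estimator can have at a fixed
distribution. \citet{ritovbickel} give models in which a finite information
bound is unattainable because root-$n$ estimation fails; here regular
estimators come arbitrarily close to the bound. Quadratic terms of
first-order size are known for particular estimators with many regressors
\citep{cjn}, and \citet{austern} give an impossibility result for resampling
a given unstable statistic; here the estimator may be chosen freely.
Structure-agnostic analyses \citep{bkw,lmr} work on shrinking neighborhoods
of a pilot fit, whereas our parameter spaces do not change with $n$. The
results limit the reach of inference based on linearization, such as the
$V$-fold jackknife for asymptotically linear estimators \citep{vfold}, and of
higher-order influence function expansions \citep{hoif} stopped at a fixed
order.

Several tools are borrowed. Baire category passes from pointwise to locally
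uniform behavior, as in \citet{putter}. We use sparse priors from signal
detection \citep{baraud}, thinned by random selection as in soft covering
\citep{wyner}, and expand their likelihood ratios by degree \citep{kwb}. The
estimator combines the coordinatewise design of \citet{cailow05} with
unbiased estimation of trigonometric functions \citep{lns}. The main new step
is an argument about polynomials. The mean of a finite-order statistic
responds to a sparse perturbation as a polynomial in its amplitude. To follow
the target, that polynomial needs a large quadratic coefficient, while
bounded variance forces the coefficient to be small.

\section{Setup and the Critical Gaussian Model}
\label{sec:setup}

\subsection{The model and its expansion}

Fix $1<p<2$. We observe i.i.d.\ copies $O_1,\ldots,O_n$ of
$O=(Y_0,Y_1,\ldots)$, whose coordinates are independent $N(\theta_j,1)$
under $P_\theta$. The parameter ranges over the Banach space
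\[
 \Theta=\Bigl\{\theta:\ \|\theta\|^p:=|\theta_0|^p
   +\sum_{j\ge1}j^{(p-1)/2}|\theta_j|^p<\infty\Bigr\}.
\]
In the indexing of \citet{cailow05}, its smoothness is $1/(2p)$. Write
$|\cdot|_2$ and $\ip\cdot\cdot$ for the $\ell_2$ norm and inner product, so
that $|\theta|_2\le\|\theta\|$. With nuisance $\eta=(\theta_j)_{j\ge1}$, the
target, efficient influence function and information bound are
\[
 \Psi(\theta)=\theta_0+|\eta|_2^2,\qquad
 D^*=Y_0-\theta_0+2\sum_{j\ge1}\theta_j(Y_j-\theta_j),\qquad
 \sigma^2(\theta)=1+4|\eta|_2^2 .
\]
A one-step estimator based on an independent, consistent fit $\hat\eta$ has
$\Rrem=-|\hat\eta-\eta|_2^2+o_P(n^{-1/2})$. This is the bilinear form
considered by \citet{liwu}.

\begin{proposition}[A Submodel at the Product-Rate Boundary]\label{prop:sub}
The set $\Tb\subset\Theta$ constructed in Supplement~\ref{s:sub} is a
nonempty $G_\delta$ set with the following properties.
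\begin{enumerate}[label=\alph*.]
\item If $\theta\in\Tb$ and $h$ has finite support, then $\theta+th\in\Tb$
for small $|t|$. Hence $D^*$ is also the efficient influence function in
$\Tb$.
\item $\inf_{\hat\eta}\sup_{\theta\in\Tb}\EE_\theta|\hat\eta-\eta|_2^2
\asymp n^{-1/2}$.
\end{enumerate}
\end{proposition}
\noindent\emph{Proof.} See Supplement~\ref{s:sub}.\par\medskip

Throughout, $\calM$ denotes $\Theta$ or $\Tb$, and topological terms refer to
the relative topology of $\|\cdot\|$ on $\calM$. A set is \emph{meagre} if it
is a countable union of nowhere dense sets. Both models are completely
metrizable, so the complement of a meagre set is dense.

\subsection{Hoeffding order and conditions on the estimator}

An estimator is any sequence of real measurable functions
$\Ph(O_1,\ldots,O_n)$. Put $T_n(\theta)=\sqrt n\{\Ph-\Psi(\theta)\}$. Each
$S\in L^2(P_\theta^n)$ has an orthogonal decomposition
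$S=\sum_{j=0}^nS^{(j)}$, in which $\sum_{j\le k}S^{(j)}$ is the projection
onto sums of functions of at most $k$ observations
\citep{hoeffding,efronstein}. Write $S^{>k}=\sum_{j>k}S^{(j)}$.

\begin{definition}[Asymptotic Order]\label{def:order}
The estimator has \emph{order at most $k$} at $\theta$ if
$T_n(\theta)=S_n+o_P(1)$ under $P_\theta$, for an $L^2$-bounded sequence with
$S_n^{>k}=0$. It has \emph{infinite order} if this holds for no $k$. It is
\emph{asymptotically linear} at $\theta$ if one can take
$S_n=n^{-1/2}\sum_i\psi(O_i)$ for some mean-zero $\psi\in L^2(P_\theta)$.
\end{definition}

The kernels of a finite-order $S_n$ may depend on both $n$ and $\theta$. The
next two conditions are used only where stated.

\begin{assumption}[Bounded Scaled Risk]\label{ass:risk}
$\limsup_n\EE_\theta T_n(\theta)^2<\infty$ at each $\theta\in\calM$.
\end{assumption}

\begin{assumption}[Centering]\label{ass:center}
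$\EE_\theta T_n(\theta)\to0$ at each $\theta\in\calM$.
\end{assumption}

Both hold if $\sqrt n\,\EE\Rrem\to0$ and $n\Var(\Rrem)\to c_R(\theta)<\infty$
at each $\theta$. They therefore cover centered estimators in both regimes of
\citet{liwu}.

\section{Attainable Remainder Variances}
\label{sec:upper}

Fix an integer $r\ge3/(p-1)$, let $\sinc u=(\sin u)/u$, and define
\[
 \varphi(u)=u^2\{1-(1-\sinc^2u)^r\}=\sin^2u\sum_{i=0}^{r-1}(1-\sinc^2u)^i .
\]
Since $\sinc$ is the Fourier transform of the uniform law on $[-1,1]$, we have
$\varphi(u)=\int\cos(\omega u)\,d\mu(\omega)$ for a finite signed measure
$\mu$ on $[-2r,2r]$. For $0<\nu\le1$ put
\[
 g_\nu(x)=\nu^{-2}\int e^{\nu^2\omega^2/2}\cos(\nu\omega x)\,d\mu(\omega).
\]
Given $\kappa>0$, let $\nu_j=(\kappa n/j)^{(p-1)/6}$ and
\begin{equation}
 \Ph=\bar Y_0+\frac1n\sum_{j\ge1}h_j(\sqrt n\,\bar Y_j),\qquad
 h_j(x)=x^2-1-\mathbf 1\{j>\kappa n\}\,g_{\nu_j}(x),
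 \label{eq:est}
\end{equation}
where $\bar Y_j$ is the sample mean of coordinate $j$.

\begin{theorem}[Every Positive Remainder Variance Is Attained]\label{thm:upper}
There are constants $c_p,C_p\in(0,\infty)$ with the following property. For
any $c>0$, the estimator~\eqref{eq:est} with $\kappa=c/c_p$ satisfies, at
every $\theta\in\Theta$:
\begin{enumerate}[label=\roman*.]
\item $\sqrt n\,\EE\Rrem\to0$, $\ n\Var(\Rrem)\to c$, and
$n\Cov(\bar D_n,\Rrem)\to0$.
\item $T_n(\theta_n)\Rightarrow N(0,\sigma^2(\theta)+c)$ under $P_{\theta_n}$
whenever $\|\theta_n-\theta\|\to0$. In particular the estimator is regular.
\item $\limsup_n\EE_\theta\{T_n(\theta)^{>k}\}^2\le c\,C_p^k/k!$ for every
$k\ge1$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Supplement~\ref{s:upper}, where $c_p$ is given
explicitly.\par\medskip

The statistic $\hat\sigma^2=1+4\max(\Ph-\bar Y_0,0)$ is consistent for
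$\sigma^2(\theta)$. Hence
\begin{equation}
 \Ph\pm z_{\alpha/2}\sqrt{(\hat\sigma^2+c)/n}
 \label{eq:ci}
\end{equation}
has limiting coverage $1-\alpha$ at every $\theta\in\Theta$, with no
resampling.

\section{Sandwich Inference: A Lower Bound for All Estimators}
\label{sec:sand}

The constant $c$ in Theorem~\ref{thm:upper} is arbitrary. The next two
results show that it cannot be sent to zero, whether by data-driven tuning or
by a different estimator. They use no moment or centering condition.

\begin{theorem}[No Asymptotically Linear Estimator]\label{thm:linear}
Let $\calM$ be $\Theta$ or $\Tb$. For any estimator, the set of
$\theta\in\calM$ at which it is asymptotically linear is meagre.
\end{theorem}

\begin{theorem}[No Valid Interval of Sandwich Length]\label{thm:ci}
Let $\calM$ be $\Theta$ or $\Tb$, let $0<\alpha<1$, and let
$I_n=[\Ph-\hat\ell_n/\sqrt n,\ \Ph+\hat\ell_n/\sqrt n]$ be any sequence of
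intervals computed from the data. The set of $\theta\in\calM$ at which both
\[
 \hat\ell_n\le z_{\alpha/2}\,\sigma(\theta)+o_P(1)
 \qquad\text{and}\qquad
 \liminf_nP_\theta\{\Psi(\theta)\in I_n\}\ge1-\alpha
\]
hold is meagre.
\end{theorem}
\noindent\emph{Proofs.} See Supplement~\ref{s:sand}.\par\medskip

Thus a Wald interval built on a consistent estimate of $\sigma^2$ undercovers
along a subsequence outside a meagre set, whatever its center. By
\eqref{eq:ci}, the efficient length is nevertheless the infimum of the
limiting lengths of everywhere valid intervals.

\section{Infinite Order and Jackknife Corrections}
\label{sec:jk}

\subsection{The order of the remainder}

For $k\ge1$ we have $T_n(\theta)^{>k}=\sqrt n\,\Rrem^{>k}$, so the following
is a statement about the remainder in~\eqref{eq:vm}.

\begin{theorem}[The Remainder Has Infinite Order]\label{thm:order}\hfill
\begin{enumerate}[label=\roman*.]
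\item Under Assumption~\ref{ass:risk} with $\calM=\Theta$, the following
holds for all $\theta$ in an open dense set. Along any subsequence, let
$S_n=T_n(\theta)+o_P(1)$ be $L^2$-bounded and put
$W_k=\limsup_n\EE_\theta(S_n^{>k})^2$. Then, for every $C>4p/(2-p)$,
\begin{equation}
 W_k>k^{-Ck}\quad\text{for infinitely many }k.
 \label{eq:decay}
\end{equation}
In particular the estimator has infinite order along every subsequence, and
$\liminf_n\EE_\theta\{T_n(\theta)^{>k}\}^2>0$ for every $k$.
\item Under Assumptions~\ref{ass:risk} and~\ref{ass:center} with
$\calM=\Tb$, the estimator has infinite order at all $\theta$ outside a
meagre set. At these $\theta$,
$\limsup_n\EE_\theta\{T_n(\theta)^{>k}\}^2>0$ for every $k$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Supplement~\ref{s:order}.\par\medskip

Taking $k=1$ shows that $c_R(\theta)>0$ at these parameters whenever the
limit exists. Theorem~\ref{thm:upper}(iii) attains $W_k\le k^{-(1-o(1))k}$,
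so~\eqref{eq:decay} is sharp up to the value of $C$.

\begin{remark}[The Cost Appears at Simple Parameters]
Finitely supported sequences are dense in $\Theta$, so many of them lie in the
open set of part~(i). An estimator that keeps the root-$n$ rate everywhere
therefore has a remainder of infinite order even at distributions with
finitely many nonzero means.
\end{remark}

\subsection{Finite-order jackknives}

\begin{definition}[Order-$k$ Jackknife]
An \emph{order-$k$ jackknife} $\hat V_{n,k}$ evaluates a symmetric statistic
on the $n$-subsets of $n+k$ observations and forms a linear combination of
the squared differences. Its coefficients are nonrandom and make it unbiased
for $\Var(S)$ for every symmetric $S$ with $S^{>k}=0$.
\end{definition}

The leave-one-out jackknife on $n+1$ observations, multiplied by $(n+1)/n$,
has order one. An order-two jackknife removes the double counting in the
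Gaussian example of \citet{liwu}. General $k$ corresponds to the iterated
jackknives of \citet{boushoudre}.

\begin{corollary}[Every Finite-Order Jackknife Is Biased]\label{cor:jk}
Let $\Ph$ be symmetric in the observations. Under the conditions of
Theorem~\ref{thm:order}(i), at every $\theta$ in its open dense set and for
every $k\ge1$,
\[
 \liminf_n\ (-1)^{k+1}\,n\{\EE_\theta\hat V_{n,k}-\Var_\theta(\Ph)\}>0 .
\]
Under the conditions of Theorem~\ref{thm:order}(ii), the same holds with
$\limsup$ outside a meagre subset of $\Tb$.
\end{corollary}
\noindent\emph{Proof.} See Supplement~\ref{s:order}.\par\medskip

Theorem~5.1 of \citet{liwu} gives conditions under which the jackknife is
consistent in probability for the total variance. For the estimators and
parameters in Corollary~\ref{cor:jk}, either those conditions fail or the
scaled jackknife is not uniformly integrable.

\section{Sharpness of the Conditions}

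\begin{remark}[The Nuisance Rate]
If a submodel admits a learner with $|\hat\eta-\eta|_2=o_P(n^{-1/4})$ at each
parameter, the cross-fitted one-step estimator is asymptotically linear
throughout it. No example with a faster nuisance rate than that of $\Tb$ is
therefore possible.
\end{remark}

\begin{remark}[The Parameter Space]
Multiply the weights in $\|\cdot\|^p$ by any fixed sequence increasing to
infinity. The bounds \eqref{eq:err} and~\eqref{eq:var} below then show that
\eqref{eq:est} has $c_R=0$ when $\kappa=\kappa_n\to0$ slowly enough. At $p=2$,
the estimator $\bar Y_0+\sum_{1\le j\le\kappa n}(\bar Y_j^2-1/n)$ has bias
$-\sum_{j>\kappa n}\theta_j^2=o(n^{-1/2})$, variance $O(n^{-1})$ and order
two. Thus Theorem~\ref{thm:order} needs $p<2$.
\end{remark}

\begin{remark}[No Fixed Model Forces a Fixed Amount]
In any i.i.d.\ model, average a symmetric estimator over all subsets of size
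$m=\lfloor\gamma n\rfloor$, $0<\gamma<1$. This preserves
Assumptions~\ref{ass:risk} and~\ref{ass:center} and multiplies the variance of
$\hat\Psi_m^{(j)}$ by $\binom mj/\binom nj\le(m/n)^j$ \citep{hoeffding}. The
scaled variance above order $k$ is then at most $\gamma^k\,m\Var(\hat\Psi_m)$.
The positive limits in Theorem~\ref{thm:order} must therefore depend on the
estimator.
\end{remark}

\section{Discussion}

In the models above, a centered root-$n$ estimator can make its remainder
variance small but cannot remove it everywhere. A variance correction of the
kind studied by \citet{liwu} is then needed, and a quadratic functional need
not admit a quadratic stochastic remainder. The variance can still be
estimated, as~\eqref{eq:ci} shows.

The conclusions have limits. Meagreness is a topological notion and gives no
probability of failure under a prior. The submodel $\Tb$ is built for the
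purpose, while $\Theta$ is a standard sequence space. Corollary~\ref{cor:jk}
concerns the mean of the jackknife, and we prove no impossibility result for
the pairs bootstrap. It remains open to find the best constant
in~\eqref{eq:decay} and to decide whether infinite order is also forced for
treatment effects with sparse nuisance functions.

\begin{thebibliography}{99}\small
\bibitem[Austern and Syrgkanis(2020)]{austern} Austern, M. and Syrgkanis, V.
(2020). Asymptotics of the empirical bootstrap method beyond asymptotic
normality. arXiv:2011.11248.
\bibitem[Balakrishnan et~al.(2023)]{bkw} Balakrishnan, S., Kennedy, E.~H. and
Wasserman, L. (2023). The fundamental limits of structure-agnostic functional
estimation. arXiv:2305.04116.
\bibitem[Baraud(2002)]{baraud} Baraud, Y. (2002). Non-asymptotic minimax rates
of testing in signal detection. \emph{Bernoulli} 8, 577--606.
\bibitem[Blyth(1951)]{blyth} Blyth, C.~R. (1951). On minimax statistical
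decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22,
22--42.
\bibitem[Bousquet and Houdr\'e(2019)]{boushoudre} Bousquet, O. and Houdr\'e,
C. (2019). Iterated jackknives and two-sided variance inequalities. In
\emph{High Dimensional Probability VIII}. Birkh\"auser.
\bibitem[Cai and Low(2005)]{cailow05} Cai, T.~T. and Low, M.~G. (2005).
Nonquadratic estimators of a quadratic functional. \emph{Ann. Statist.} 33,
2930--2956.
\bibitem[Cai and Low(2006)]{cailow06} Cai, T.~T. and Low, M.~G. (2006).
Optimal adaptive estimation of a quadratic functional. \emph{Ann. Statist.}
34, 2298--2325.
\bibitem[Cattaneo et~al.(2018)]{cjn} Cattaneo, M.~D., Jansson, M. and Newey,
W.~K. (2018). Alternative asymptotics and the partially linear model with many
regressors. \emph{Econometric Theory} 34, 277--301.
\bibitem[Efromovich and Low(1996)]{efrolow} Efromovich, S. and Low, M. (1996).
On optimal adaptive estimation of a quadratic functional. \emph{Ann. Statist.}
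24, 1106--1125.
\bibitem[Efron and Stein(1981)]{efronstein} Efron, B. and Stein, C. (1981).
The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.
\bibitem[H\'ajek(1972)]{hajek} H\'ajek, J. (1972). Local asymptotic minimax
and admissibility in estimation. \emph{Proc. Sixth Berkeley Symp.} 1,
175--194.
\bibitem[Hoeffding(1948)]{hoeffding} Hoeffding, W. (1948). A class of
statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}
19, 293--325.
\bibitem[Kunisky et~al.(2019)]{kwb} Kunisky, D., Wein, A.~S. and Bandeira,
A.~S. (2019). Notes on computational hardness of hypothesis testing:
predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\bibitem[Lepski et~al.(1999)]{lns} Lepski, O., Nemirovski, A. and Spokoiny, V.
(1999). On estimation of the $L_r$ norm of a regression function.
\emph{Probab. Theory Related Fields} 113, 221--253.
\bibitem[Li and Wu(2026)]{liwu} Li, L. and Wu, P. (2026). Variance inference
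beyond the sandwich for estimators with second-order remainders.
arXiv:2603.14561, version of November 2026.
\bibitem[Li et~al.(2026)]{vfold} Li, Y., Ertefaie, A. and van der Laan, M.
(2026). The V-fold jackknife for semiparametric inference: variance
estimation, confidence intervals, and simultaneous confidence bands.
arXiv:2607.22493.
\bibitem[Liu et~al.(2026)]{lmr} Liu, L., Mukherjee, R. and Robins, J.~M.
(2026). On the asymptotic inadmissibility of double machine learning
estimators under structure-agnostic models. arXiv:2606.22391.
\bibitem[Putter and van Zwet(1996)]{putter} Putter, H. and van Zwet, W.~R.
(1996). Resampling: consistency of substitution estimators. \emph{Ann.
Statist.} 24, 2297--2318.
\bibitem[Ritov and Bickel(1990)]{ritovbickel} Ritov, Y. and Bickel, P.~J.
(1990). Achieving information bounds in non and semiparametric models.
\emph{Ann. Statist.} 18, 925--938.
\bibitem[Robins et~al.(2008)]{hoif} Robins, J., Li, L., Tchetgen, E. and van
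der Vaart, A. (2008). Higher order influence functions and minimax estimation
of nonlinear functionals. arXiv:0805.3040.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A.~W. (1998).
\emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Wyner(1975)]{wyner} Wyner, A.~D. (1975). The common information of
two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21,
163--179.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{supp.\arabic{section}}
\renewcommand{\theHequation}{supp.\arabic{equation}}

\section*{Supplementary Material}

Below, $Z$ is standard normal and
$\delta_\theta(x)=\sum_{j>x}j^{(p-1)/2}|\theta_j|^p$. For $\theta\in\Theta$,
$\delta_\theta(x)\to0$ as $x\to\infty$.

\section{Sparse Perturbations}
\label{s:sparse}

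\begin{lemma}[Perturbation Lists]\label{lem:list}
Fix $\tau\ge1$ and $0<\epsilon\le1$, and put
$a=(2\tau/\epsilon^2)^{p/(2-p)}$. There are $A<\infty$, integers
$K_n\to\infty$ and, for all large $n$, a finite list
$\calC_n=\calC_n(\tau,\epsilon)$ of nonnegative vectors supported in
$\{K_n+1,\ldots,2K_n\}$, with the following properties.
\begin{enumerate}[label=\alph*.]
\item $\log|\calC_n|\le4\tau\sqrt n$, and $\tau/a\le\|\xi\|<\epsilon$ for
$\xi\in\calC_n$.
\item Uniformly over $\xi\in\calC_n$ and $|t|\le1$, we have
$\sqrt n|\xi|_2^2\to\tau$ and, for each $\theta\in\Theta$,
$\sqrt n\{\Psi(\theta+t\xi)-\Psi(\theta)\}-\tau t^2\to0$.
\item For independent uniform draws $\xi,\xi'$ from $\calC_n$, the overlap
$G=n\ip\xi{\xi'}\ge0$ satisfies
\[
 \EE G^2\le12\epsilon^2,\qquad \EE G^j/j!\le36a^{2j}\ \ (j\ge0),\qquad
 \EE e^{3G}\le A .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $a\ge2$. Put $\lambda=\epsilon^2/a^4\le1$,
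$s=\lceil\tau\sqrt n/a^2\rceil$, $q=\lceil s/\lambda\rceil\ge s$ and $K_n=sq$.
Split $\{K_n+1,\ldots,2K_n\}$ into $s$ groups of size $q$. Consider the
vectors $\xi$ that equal $a/\sqrt n$ at one coordinate of each group and
vanish elsewhere. Each satisfies
\[
 \frac\tau a\le\frac{sa}{\sqrt n}\le\|\xi\|
 \le\Bigl(\frac{2q}s\Bigr)^{\frac{p-1}{2p}}\frac{sa}{\sqrt n}
 \longrightarrow\Bigl(\frac2\lambda\Bigr)^{\frac{p-1}{2p}}\frac\tau a
 =2^{\frac{p-1}{2p}-1}\epsilon^{2-\frac{p-1}p}<\epsilon .
\]
Also $\sqrt n|\xi|_2^2=sa^2/\sqrt n\to\tau$. By H\"older's inequality and
$K_n\ge s^2$,
\[
 \sqrt n\,|\ip\theta\xi|
 \le a\,s^{\frac{p-1}p}K_n^{-\frac{p-1}{2p}}\delta_\theta(K_n)^{1/p}
 \le a\,\delta_\theta(K_n)^{1/p}\to0 .
\]
Since $\Psi(\theta+t\xi)-\Psi(\theta)=2t\ip\theta\xi+t^2|\xi|_2^2$, this
gives~(b).

Form the list from $M=\lceil e^{3a^2s}\rceil$ independent uniform draws among
these vectors. Then $\log M\le4\tau\sqrt n$ for large $n$, which
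completes~(a). Two entries have $G=a^2N$, where $N$ counts their common
coordinates. This count is $s$ for an entry paired with itself and is
$\mathrm{Bin}(s,1/q)$ otherwise. For $f\ge0$, the average of $f(N)$ over all
$M^2$ pairs therefore has expectation at most
$f(s)/M+\EE f\{\mathrm{Bin}(s,1/q)\}$. As $s/q\le\lambda$, for
$f(N)=N^2$, $e^N$ and $e^{3a^2N}$ this is eventually at most $3\lambda$, $9$
and $1+\exp(e^{3a^2})$, respectively. By Markov's inequality, some list has
all three averages at most four times these bounds. Together with
$N^j/j!\le e^N$, this gives~(c).
\end{proof}

Fix $\theta\in\Theta$. For $|t|\le1$, let $L_{n,t}$ be the average of
$dP^n_{\theta+t\xi}/dP^n_\theta$ over $\xi\in\calC_n$.

\begin{lemma}[Response to a Perturbation]\label{lem:response}
We have $\EE_\theta L_{n,t}^3\le A$. If $\|S_n\|_{L^2}\le B$, then uniformly
in $|t|\le1$,
\[
 \EE_\theta(S_nL_{n,t})=\sum_{j=0}^nb_{n,j}t^j+o(1),
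\]
where $|b_{n,2}|\le\sqrt6\,B\epsilon$ and
$|b_{n,j}|\le\min\{6a^j,\,A^{1/2}3^{-j/2}\}\,\|S_n^{(j)}\|_{L^2}$.
\end{lemma}

\begin{proof}
The Gaussian moment generating function gives
$\EE_\theta L_{n,t}^2=\EE e^{t^2G}$ and
$\EE_\theta L_{n,t}^3=\EE e^{t^2(G_{12}+G_{13}+G_{23})}$, where the $G_{ii'}$
are the overlaps of three independent draws. By H\"older's inequality the
latter is at most $\EE e^{3G}\le A$.

Define
\[
 \tilde L_{n,t}=\EE_\xi\prod_{i=1}^n\{1+t\ip\xi{O_i-\theta}\}
 =\sum_{j=0}^nt^jH_{n,j},\qquad
 H_{n,j}=\EE_\xi\sum_{|I|=j}\prod_{i\in I}\ip\xi{O_i-\theta}.
\]
The statistic $H_{n,j}$ has Hoeffding order exactly $j$, and
$\EE_\theta H_{n,j}^2=\binom nj\EE(G/n)^j\le\EE G^j/j!$. Both
$\EE_\theta\tilde L_{n,t}^2$ and $\EE_\theta(L_{n,t}\tilde L_{n,t})$ equal
$\EE(1+t^2G/n)^n$. Using $e^x-(1+x/n)^n\le x^2e^x/(2n)$ for $x\ge0$, we obtain
\[
 \EE_\theta(L_{n,t}-\tilde L_{n,t})^2
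 =\EE\{e^{t^2G}-(1+t^2G/n)^n\}\le\frac{\EE(G^2e^G)}{2n}\le\frac An .
\]
The expansion follows with
$b_{n,j}=\EE_\theta(S_nH_{n,j})=\EE_\theta(S_n^{(j)}H_{n,j})$. The bounds
follow from Cauchy--Schwarz, Lemma~\ref{lem:list}(c) and
$G^j/j!\le3^{-j}e^{3G}$.
\end{proof}

\begin{lemma}[Linear Estimators Miss the Perturbation]\label{lem:miss}
Let $\tau=1$. Suppose that along a subsequence
$T_n(\theta)=n^{-1/2}\sum_i\psi(O_i)+o_P(1)$ under $P_\theta$, where $\psi$
has mean zero and variance $v<\infty$. Draw $\xi$ uniformly from $\calC_n$ and
then the sample from $P_{\theta+\xi}$. Along that subsequence,
$T_n(\theta+\xi)\Rightarrow N(-1,v)$.
\end{lemma}

\begin{proof}
Let $\psi_n=\EE_\theta(\psi\mid Y_0,\ldots,Y_{K_n})$. By martingale
convergence $\psi_n\to\psi$ in $L^2$, so
$T_n(\theta)=n^{-1/2}\sum_i\psi_n(O_i)+o_P(1)$ under $P_\theta$, and the sum
tends to $N(0,v)$. The error is also $o_P(1)$ under the mixture, because
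$L_{n,1}$ is $L^2$-bounded. The sum has the same law under the mixture as
under $P_\theta$, because $\xi$ vanishes on coordinates $0,\ldots,K_n$.
Finally, $T_n(\theta+\xi)=T_n(\theta)-1+o(1)$ by Lemma~\ref{lem:list}(b).
\end{proof}

\section{Proof of Proposition~\ref{prop:sub} (Boundary Submodel)}
\label{s:sub}

\paragraph{Step 1: construction.}
Let $m_1,m_2,\ldots$ take each integer value $m\ge2$ infinitely often. For
sample sizes $n_l$, put
\[
 \mathcal A_l=\{(i/m_l)\,\xi:\ 0\le i\le m_l,\ \xi\in\calC_{n_l}(1,1/m_l)\}.
\]
By Lemma~\ref{lem:list}, we can choose $n_l\ge4n_{l-1}$ recursively so large
that the coordinate blocks supporting the sets $\mathcal A_l$ are disjoint,
$\log|\mathcal A_l|\le5\sqrt{n_l}$, and $|\zeta|_2^2\le2n_l^{-1/2}$ for
$\zeta\in\mathcal A_l$. Define
\[
 \Tb=\Bigl\{\theta\in\Theta:\ \theta=u+\sum_l\zeta_l\ \text{ with }
 \zeta_l\in\mathcal A_l\text{ and }|u_j|<1/j\text{ for all }j\ge1\Bigr\}.
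\]
Membership is one open condition for each block and one for each remaining
coordinate $j\ge1$, so $\Tb$ is a $G_\delta$ set. It contains zero, and
part~(a) holds because the inequalities are strict.

\paragraph{Step 2: the perturbations stay in the model.}
For $\calM=\Theta$ or $\Tb$, every $\theta\in\calM$ and every $m\ge2$, there
is an infinite set $\mathcal N(\theta,m)$ of sample sizes $n$ such that
\begin{equation}
 \theta+(i/m)\,\xi\in\calM\qquad
 \text{for all }0\le i\le m\text{ and }\xi\in\calC_n(1,1/m).
 \label{eq:avail}
\end{equation}
This is immediate for $\Theta$. For $\Tb$, note that $u\in\Theta$ because
$\sum_jj^{-(p+1)/2}<\infty$. Hence $\sum_l\|\zeta_l\|^p<\infty$. By
Lemma~\ref{lem:list}(a), the nonzero elements of $\mathcal A_l$ with $m_l=m$
have norm bounded below by a positive constant independent of $l$. Thus
$\zeta_l=0$ for all but finitely many $l$ with $m_l=m$, and the corresponding
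$n_l$ satisfy~\eqref{eq:avail}.

\paragraph{Step 3: the nuisance rate.}
Ignore coordinate zero and let $J=\lceil\sqrt n\rceil$. Round $u_1,\ldots,u_J$
toward zero to multiples of $1/J$, and set the later coordinates to zero. The
squared error is at most $2/J$, and there are at most
$\prod_{j\le J}(3J/j)\le(3e)^J$ outcomes. Keep the $\zeta_l$ with $n_l\le n$.
There are at most $e^{10\sqrt n}$ choices, and the omitted terms have total
squared norm at most $4n^{-1/2}$. This gives a net of at most $e^{C\sqrt n}$
finitely supported vectors, one of which, $\eta^*$, is within
$\rho=4n^{-1/4}$ of $\eta$.

Let $\hat\eta$ maximize $2\ip{\bar Y}{\eta'}-|\eta'|_2^2$ over the net. If
$d=|\eta'-\eta^*|_2\ge4\rho$, the criterion at $\eta'$ minus that at $\eta^*$
is normal with mean at most $-d^2+2d\rho\le-d^2/2$ and variance $4d^2/n$.
Consequently
\[
 P_\theta(|\hat\eta-\eta^*|_2\ge x)\le\exp(C\sqrt n-nx^2/32),\qquad x\ge4\rho .
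\]
Integration gives the upper bound in~(b). For the lower bound, give the
coordinates $1\le j\le\sqrt n$ independent uniform values $\pm1/(2\sqrt n)$
and set the others to zero. These parameters lie in $\Tb$, and each of the
$\lfloor\sqrt n\rfloor$ coordinates has Bayes risk equal to a positive
constant divided by $n$. \qed

\section{Proof of Theorem~\ref{thm:upper} (Attainable Variances)}
\label{s:upper}

In this section $C$ depends only on $p$ and $r$. Write
$\sqrt n\,\bar Y_j=t_j+z_j$, where $t_j=\sqrt n\,\theta_j$ and the $z_j$ are
independent standard normals.

\paragraph{Step 1: a remainder whose law is free of $\theta$.}
From~\eqref{eq:vm} and~\eqref{eq:est},
\[
 \sqrt n\,\Rrem=U_n-n^{-1/2}\sum_{j>\kappa n}e_j,\qquad
 U_n=n^{-1/2}\sum_{j\ge1}h_j(z_j),\qquad
 e_j=g_{\nu_j}(t_j+z_j)-g_{\nu_j}(z_j).
\]
Since $\EE\cos\{\omega(t+Z)\}=e^{-\omega^2/2}\cos\omega t$, we have
$\EE g_\nu(t+Z)=\nu^{-2}\varphi(\nu t)$. Moreover
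$0\le\varphi(u)\le\min(u^2,r)\le r|u|^p$, while $|g_\nu|\le C\nu^{-2}$ and
$|g_\nu'|\le C\nu^{-1}$ for $\nu\le1$. It follows that
\[
 |\EE e_j|\le r\nu_j^{p-2}|t_j|^p,\qquad
 e_j^2\le C\nu_j^{-4}\min(\nu_j^2t_j^2,1)\le C\nu_j^{p-4}|t_j|^p .
\]
Both bounds are at most $C\nu_j^{-3}|t_j|^p$, and
$\sum_{j>\kappa n}\nu_j^{-3}|t_j|^p=\sqrt n\,\Delta_n$, where
$\Delta_n=\kappa^{-(p-1)/2}\delta_\theta(\kappa n)$. By independence,
\begin{equation}
 \EE(\sqrt n\,\Rrem-U_n)^2\le C(\Delta_n^2+n^{-1/2}\Delta_n)\to0 .
 \label{eq:err}
\end{equation}
The same holds along $\theta_n\to\theta$, because
$\delta_{\theta_n}(\kappa n)^{1/p}\le\delta_\theta(\kappa n)^{1/p}
+\|\theta_n-\theta\|$.

\paragraph{Step 2: the variance.}
Write $u^2-\varphi(u)=u^2(1-\sinc^2u)^r=\sum_{l\ge2r+2}\beta_lu^l$.
Differentiating the Fourier representation of $\varphi$ gives
$|\beta_l|\le C(2r)^l/l!$. The Hermite polynomials $\mathrm{He}_l$ are
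orthogonal, with $\EE\,\mathrm{He}_l(t+Z)=t^l$ and
$\EE\,\mathrm{He}_l(Z)^2=l!$. For $j>\kappa n$ we have
$\EE h_j(t+Z)=t^2-\nu_j^{-2}\varphi(\nu_jt)$ for all $t$, and hence
\[
 h_j=\sum_{l\ge2r+2}\beta_l\,\nu_j^{l-2}\,\mathrm{He}_l .
\]
For $j\le\kappa n$, $h_j=\mathrm{He}_2$. Put $\gamma_l=(l-2)(p-1)/3$, which is
at least $2$ for $l\ge2r+2$. The sum
$n^{-1}\sum_{j>\kappa n}\nu_j^{2l-4}=n^{-1}\sum_{j>\kappa n}(\kappa
n/j)^{\gamma_l}$ is at most $\kappa+1/n$ and tends to $\kappa/(\gamma_l-1)$.
By dominated convergence,
\begin{equation}
 \EE U_n^2\le C(\kappa+1/n),\qquad \EE U_n^2\to\kappa c_p,\qquad
 c_p:=2+\sum_{l\ge2r+2}\frac{l!\,\beta_l^2}{\gamma_l-1}.
 \label{eq:var}
\end{equation}
These bounds also show that the independent terms in~\eqref{eq:est} have
summable means and variances, so the series converges almost surely and in
$L^2$. The variable $U_n$ has no Hermite terms of degree zero or one, so it
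has mean zero and is uncorrelated with $\bar D_n$. With~\eqref{eq:err}, this
proves~(i).

\paragraph{Step 3: the limit law.}
The hypercontractive bound $\|\mathrm{He}_l(Z)\|_{L^4}\le3^{l/2}\sqrt{l!}$
gives $\|h_j(Z)\|_{L^4}\le C\nu_j^{2r}$ for $j>\kappa n$. Thus
$n^{-2}\sum_j\EE h_j(Z)^4=O(n^{-1})$, and Lyapunov's theorem yields
$U_n\Rightarrow N(0,c)$. Delete the terms with $j\le\sqrt n$ from $U_n$, and
those with $j>\sqrt n$ from $\sqrt n\bar D_n=z_0+2\sum_{j\ge1}\theta_jz_j$.
Both changes vanish in $L^2$, also along $\theta_n\to\theta$, and the
resulting sums are independent. This proves~(ii).

\paragraph{Step 4: the high orders.}
A polynomial of degree at most $k$ in $\bar Y_j$ is a sum of functions of at
most $k$ observations. For $k\ge2$, truncating every Hermite series at degree
$k$ therefore gives
\[
 \limsup_n\EE_\theta\{T_n(\theta)^{>k}\}^2
 \le C\kappa\sum_{l>k}\frac{(4r^2)^l}{l!}
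 \le C\kappa\,e^{4r^2}\frac{(4r^2)^k}{k!}.
\]
For $k=1$ the left side is at most $c$. This proves~(iii). \qed

\section{Proofs of the Sandwich Lower Bounds}
\label{s:sand}

For fixed $n$, the map $\theta\mapsto P_\theta^n$ is continuous in total
variation, and $\Psi$ and $\sigma$ are continuous. Hence
\begin{equation}
 \text{the law of $T_n(\theta)$ under $P_\theta$ is weakly continuous in
 $\theta$.}
 \label{eq:cont}
\end{equation}
We also use the fact that the boundary of a closed set is nowhere dense.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By~\eqref{eq:cont}, the sets
\[
 F_{l,N}=\{\theta\in\calM:\ |\EE_\theta\tanh T_n(\theta)|\le1/l
 \text{ for all }n\ge N\}
\]
are closed, so the union of their boundaries is meagre. Suppose that the
estimator is asymptotically linear, with variance $v$, at a point $\theta$
outside this union. Choose $l$ with $\EE\tanh(\sqrt vZ-1)<-1/l$. Since
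$\EE_\theta\tanh T_n(\theta)\to0$, the point $\theta$ lies in some $F_{l,N}$,
and hence in its interior. Choose $m\ge2$ so that $F_{l,N}$ contains the ball
of radius $1/m$ about $\theta$ in $\calM$. For large
$n\in\mathcal N(\theta,m)$, every $\theta+\xi$ with $\xi\in\calC_n(1,1/m)$
lies in that ball, so
\[
 \EE_\xi\EE_{\theta+\xi}\tanh T_n(\theta+\xi)\ge-1/l .
\]
By Lemma~\ref{lem:miss} the left side tends to $\EE\tanh(\sqrt vZ-1)$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
\emph{Step 1: local uniformity.}
Write $z=z_{\alpha/2}$. By~\eqref{eq:cont} and the portmanteau theorem, the
sets
\[
 F_{l,N}=\bigl\{\theta\in\calM:\ P_\theta\{|T_n(\theta)|\le z\sigma(\theta)+1/l\}
 \ge1-\alpha-1/l\text{ for all }n\ge N\bigr\}
\]
are closed. Suppose that both properties in the theorem hold at a point
$\theta$ outside the meagre union of their boundaries. Then, for every $l$,
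$\theta$ is interior to some $F_{l,N}$. Write $\sigma=\sigma(\theta)$. Since
$\PP(|\sigma Z-1|\le z\sigma)<1-\alpha$, we can fix $l_0$ with
\begin{equation}
 \PP(|\sigma Z-1|\le z\sigma+1/l_0)<1-\alpha-1/l_0 .
 \label{eq:gap}
\end{equation}
Fix $m\ge2$ so that the ball of radius $1/m$ about $\theta$ in $\calM$ lies in
some $F_{l_0,N}$. Put $Z_n=\sqrt n\bar D_n/\sigma$. Pass to a subsequence of
$\mathcal N(\theta,m)$ along which
$(T_n(\theta)/\sigma,Z_n)\Rightarrow(X,Z)$ in $[-\infty,\infty]\times\mathbb R$
under $P_\theta$.

\emph{Step 2: the limit experiment.}
Let $d=(1,2\theta_1,2\theta_2,\ldots)/\sigma$, a vector in $\Theta$ with
$|d|_2=1$, and let $d^{[J]}$ be its truncation after coordinate $J$. Fix
$h\in\mathbb R$. By Proposition~\ref{prop:sub}(a), the points
$\theta^{n}=\theta+hn^{-1/2}d^{[J_n]}$ eventually lie in $\calM$ if
$J_n\to\infty$ slowly enough. They satisfy $\|\theta^n-\theta\|\to0$,
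$\sqrt n\{\Psi(\theta^n)-\Psi(\theta)\}\to h\sigma$ and
\[
 \log(dP_{\theta^n}^n/dP_\theta^n)=hZ_n-h^2/2+o_P(1).
\]
By Le Cam's third lemma \citep[Theorem~6.6]{vdv}, the pair converges under
$P_{\theta^n}$ to the law $\PP_h$ that has density $e^{hZ-h^2/2}$ with respect
to the law of $(X,Z)$. For each $l$, the points $\theta^n$ eventually lie in a
fixed $F_{l,N}$. The portmanteau theorem gives
$\PP_h(|X-h|\le z+\varepsilon)\ge1-\alpha$ for all $\varepsilon>0$, and hence
\begin{equation}
 \PP_h(|X-h|\le z)\ge1-\alpha\qquad\text{for all }h\in\mathbb R .
 \label{eq:cover}
\end{equation}

\emph{Step 3: $X=Z$ almost surely.}
This is the uniqueness argument of \citet{blyth} and \citet{hajek}, which we
include for completeness. Under $\PP_h$ we have $Z\sim N(h,1)$, and the
conditional law $Q(y,dx)$ of $X$ given $Z=y$ does not depend on $h$. For
$s>0$ put
\[
 \rho=\frac{s^2}{1+s^2},\qquad w_s(y)=\sqrt\rho\,e^{-y^2/\{2(1+s^2)\}},\qquad
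 \Gamma_\rho(u)=\int_{|u-x|\le z}\frac{e^{-x^2/(2\rho)}}{\sqrt{2\pi\rho}}\,dx,
\]
with $\Gamma_\rho(\pm\infty)=0$. The function $\Gamma_\rho$ has a unique
maximum at zero, and $\Gamma_1(0)=1-\alpha$. The product of $e^{-h^2/(2s^2)}$
and the $N(h,1)$ density at $y$ equals $w_s(y)$ times the $N(\rho y,\rho)$
density at $h$, and $\int w_s=\sqrt{2\pi}\,s$. Integrating~\eqref{eq:cover}
against $e^{-h^2/(2s^2)}$ therefore gives
\[
 \iint\{\Gamma_\rho(0)-\Gamma_\rho(x-\rho y)\}\,Q(y,dx)\,w_s(y)\,dy
 \le\sqrt{2\pi}\,s\,\{\Gamma_\rho(0)-\Gamma_1(0)\}=O(1/s).
\]
Let $s\to\infty$. Fatou's lemma gives
$\iint\{\Gamma_1(0)-\Gamma_1(x-y)\}\,Q(y,dx)\,dy=0$, so $X=Z$ almost surely.

\emph{Step 4: contradiction.}
By Step~3, $T_n(\theta)=\sqrt n\bar D_n+o_P(1)$ along the subsequence. Apply
Lemma~\ref{lem:miss} with $\calC_n(1,1/m)$, noting that
$\sigma(\theta+\xi)\to\sigma$ uniformly in $\xi$. We obtain
\[
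 \EE_\xi P_{\theta+\xi}\{|T_n(\theta+\xi)|\le z\sigma(\theta+\xi)+1/l_0\}
 \to\PP(|\sigma Z-1|\le z\sigma+1/l_0).
\]
By the choice of $m$, the left side is eventually at least $1-\alpha-1/l_0$.
This contradicts~\eqref{eq:gap}.
\end{proof}

\section{Proofs of the Order and Jackknife Results}
\label{s:order}

Both parts of Theorem~\ref{thm:order} use the following consequence of
Supplement~\ref{s:sparse}.

\begin{lemma}[Following the Target]\label{lem:track}
Fix $\theta,\tau,\epsilon$ and $\mathcal T\subset[-1,1]$, and work along a
subsequence. Suppose that $T_n(\theta)$ and $S_n$ are bounded in
$L^2(P_\theta^n)$ and differ by $o_P(1)$. Suppose also that eventually
$|\EE_{\theta+t\xi}T_n(\theta+t\xi)|\le b$ for all $t\in\mathcal T$ and
$\xi\in\calC_n(\tau,\epsilon)$. Then the coefficients in
Lemma~\ref{lem:response} satisfy
\[
 \limsup_n\ \sup_{t\in\mathcal T}\Bigl|\sum_jb_{n,j}t^j-\tau t^2\Bigr|\le b .
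\]
\end{lemma}

\begin{proof}
We have
\[
 \EE_\theta\{T_n(\theta)L_{n,t}\}
 =\EE_\xi\bigl[\EE_{\theta+t\xi}T_n(\theta+t\xi)
   +\sqrt n\{\Psi(\theta+t\xi)-\Psi(\theta)\}\bigr].
\]
By Lemma~\ref{lem:list}(b), this is within $b+o(1)$ of $\tau t^2$, uniformly
on $\mathcal T$. The difference $T_n(\theta)-S_n$ is $L^2$-bounded and
$o_P(1)$, so it tends to zero in $L^{3/2}$. Since $\EE_\theta L_{n,t}^3\le A$,
H\"older's inequality lets us replace $T_n(\theta)$ by $S_n$ with a uniform
$o(1)$ error. Now apply Lemma~\ref{lem:response}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}(i)]
By~\eqref{eq:cont} and Fatou's lemma, the sets
\[
 F_N=\{\theta\in\Theta:\ \EE_\theta T_n(\theta)^2\le N^2\text{ for all }n\ge N\}
\]
are closed. They cover $\Theta$, so by Baire's theorem the union of their
interiors is open and dense. Take $\theta$ in this union. Choose $N$ and
$\epsilon\le1$ so that $F_N$ contains the ball of radius $\epsilon$ about
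$\theta$. Let $S_n$ be as in the theorem, with $\|S_n\|_{L^2}\le B$.

Suppose that~\eqref{eq:decay} fails. Then $\sqrt{W_j}\le j^{-Dj}$ for all
large $j$, where $D=C/2>2p/(2-p)$. For a large integer $k$, take
$\tau=(N+1)k^2$. The amplitude $a$ in Lemma~\ref{lem:list} is a fixed multiple
of $k^{2p/(2-p)}$, so $a\le k^D/2$ when $k$ is large. The bound
$|b_{n,j}|\le BA^{1/2}3^{-j/2}$ permits the reverse Fatou lemma, which gives
\[
 \limsup_n\sum_{j>k}|b_{n,j}|\le\sum_{j>k}6a^j\sqrt{W_{j-1}}
 \le6a\sum_{j\ge k}(aj^{-D})^j\le12a\,2^{-k}\le1
\]
for large $k$. Put $\pi_n(t)=\sum_{j\le k}b_{n,j}t^j-\tau t^2$.
Lemma~\ref{lem:track}, with $\mathcal T=[-1,1]$ and $b=N$, now yields
\[
 \limsup_n\ \sup_{|t|\le1}|\pi_n(t)|\le N+1 .
\]
Bernstein's inequality states that $\sup|f'|\le k\sup|f|$ for a trigonometric
polynomial $f$ of degree at most $k$. Apply it twice to $f(x)=\pi_n(\sin x)$,
for which $f''(0)=2(b_{n,2}-\tau)$. This gives
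\[
 \limsup_n|b_{n,2}-\tau|\le k^2(N+1)/2=\tau/2 .
\]
Lemma~\ref{lem:response} gives $|b_{n,2}|\le\sqrt6B$. Hence
$(N+1)k^2\le2\sqrt6B$, which is false for large $k$. This
proves~\eqref{eq:decay}.

As $W_k$ is nonincreasing, it is positive for every $k$, which rules out
finite order along the subsequence. The choice $S_n=T_n(\theta)$, along
arbitrary subsequences, gives the statement about the lower limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}(ii)]
Fix $k\ge2$. By Lagrange interpolation there is a constant $\Lambda_k$ such
that the coefficient of $t^2$ in any polynomial $\pi$ of degree at most $k$
is bounded in absolute value by $\Lambda_k\max_{0\le i\le k}|\pi(i/k)|$. Let
\[
 F_{k,N}=\bigl\{\theta\in\Tb:\ \EE_\theta T_n(\theta)^2\le N^2\text{ and }
 |\EE_\theta T_n(\theta)|\le1/(2\Lambda_k)\text{ for all }n\ge N\bigr\}.
\]
These sets are closed by~\eqref{eq:cont}, because weak convergence with
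bounded second moments implies convergence of means. For fixed $k$ they cover
$\Tb$, so the union $\mathcal U_k$ of their interiors is open and dense.

Suppose that the estimator has order at most $k$ at $\theta\in\mathcal U_k$,
with $\|S_n\|_{L^2}\le B$. Choose a multiple $m$ of $k$ such that
$\sqrt6B/m<1/2$ and some $F_{k,N}$ contains the ball of radius $1/m$ about
$\theta$ in $\Tb$. By~\eqref{eq:avail}, Lemma~\ref{lem:track} applies along
$\mathcal N(\theta,m)$ with $\tau=1$, $\epsilon=1/m$,
$\mathcal T=\{0,1/k,\ldots,1\}$ and $b=1/(2\Lambda_k)$. Here $b_{n,j}=0$ for
$j>k$, so $\limsup_n|b_{n,2}-1|\le1/2$. This contradicts
$|b_{n,2}|\le\sqrt6B/m<1/2$.

The order is thus infinite on $\bigcap_k\mathcal U_k$, whose complement is
meagre. If $\EE_\theta\{T_n(\theta)^{>k}\}^2\to0$ at such a point, then
$S_n=T_n(\theta)-T_n(\theta)^{>k}$ would show that the order is at most $k$.
This proves the last assertion.
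\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jk}]
Let $w_j=\Var_\theta(\Ph^{(j)})$. By symmetry and orthogonality, the values of
$\Ph$ on two $n$-subsets with $n-l$ common observations have mean squared
difference
\[
 2\sum_jw_j\Bigl\{1-\binom{n-l}j\Big/\binom nj\Bigr\}
 =2\sum_jw_j\Bigl\{1-\binom{n-j}l\Big/\binom nl\Bigr\}.
\]
The last expression in braces is a polynomial of degree $l\le k$ in $j$ that
vanishes at zero. Hence $\EE_\theta\hat V_{n,k}=\sum_j\pi(j)w_j$ for a
polynomial $\pi$ of degree at most $k$ with $\pi(0)=0$. Unbiasedness up to
order $k$ means that $\pi(1)=\cdots=\pi(k)=1$. Thus
$\pi(j)=1-\prod_{i=1}^k(1-j/i)$, and
\[
 (-1)^{k+1}n\{\EE_\theta\hat V_{n,k}-\Var_\theta(\Ph)\}
 =n\sum_{j>k}\binom{j-1}kw_j\ \ge\ \EE_\theta\{T_n(\theta)^{>k}\}^2 .
\]
Theorem~\ref{thm:order} completes the proof.
\end{proof}

\end{document}
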